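\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\explain}[1]{\tag*{(#1)}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of Double Optimality in Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An off-policy estimate of a policy's value depends on two choices: (1) the behavior policy that selects actions and (2) the baseline subtracted from the returns. Liu, Chen, and Zhang identified a pair of choices with minimum variance in finite-horizon Markov decision processes. Their proof computes the variance of a general pair, minimizes it over behavior policies, and then minimizes the result over baselines. We prove the same theorem by one short induction, without carrying out either minimization separately. Given the current action, the current baseline only shifts the estimator, and the current importance ratio only rescales it. Both therefore disappear when the conditional standard deviation is averaged over actions. The proof adds no assumptions and includes behavior policies that do not cover the target policy.
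\end{abstract}

\section{Introduction}
In reinforcement learning, the number of episodes needed to evaluate a policy is governed by the variance of the estimator. This variance can be lowered by collecting data with a different policy \citep{hanna2017,liu2024} or by subtracting a baseline \citep{jiang2016}. \citet{liu2025} optimize the two together. Their main result, Theorem~3 of that paper, states that the action-value function and a recursively defined behavior policy minimize the variance at every state and time step.

Their proof follows the nested form of the optimization problem. It has three backward inductions, for unbiasedness, for the behavior policy, and for the baseline. These rest on three auxiliary lemmas, including an exact variance recursion for an arbitrary pair.

We start from the observation that a mixture has standard deviation at least the average of those of its components. Equality holds when the components share a mean and a standard deviation. The estimator is a mixture over the current action. The optimal baseline equalizes the means of the components, and the optimal behavior policy equalizes their standard deviations. This paper makes two contributions.
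\begin{enumerate}
\item We prove \textbf{unbiasedness and joint optimality in a single induction} (Theorem~\ref{thm:main}), over the full policy space of \citet{liu2025}. The entire proof is in Section~\ref{sec:main}. Its only tools are the laws of total expectation and total variance.
\item We recover their \textbf{remaining variance theorems} in a few more lines. In particular, their three comparisons with other estimators are cases of one identity (Theorem~\ref{thm:gap}).
\end{enumerate}

\section{Related Work}
The theorem, the optimal pair, and the policy space are due to \citet{liu2025}, whose proof is the only one we know for the full statement. They extend the analysis of \citet{liu2024}, which treats the zero baseline, to find the best behavior policy for every baseline. They then compare these optima. \textit{By contrast, we bound all pairs directly and never need the optimal behavior policy of a suboptimal baseline to be optimal.} Our treatment of unsampled actions uses an inequality between weights that also appears in their Appendix~A.4.

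\citet[Theorem~1]{jiang2016} derive a variance recursion for the same estimator under a given behavior policy. It shows that the action-value function is a best baseline when that policy covers the target policy. One could start from this recursion and then optimize the behavior policy by dynamic programming. That route must first derive the recursion, extend it to policies without coverage, and account for a feasible set that changes with the baseline. \textit{By contrast, our proof never evaluates the variance caused by the baseline, and its one induction hypothesis also handles the feasible set.}

Sampling in proportion to standard deviations goes back to \citet{neyman1934}. Combining this rule with a difference estimator is a classical optimal strategy in survey sampling \citep{godambe1965,cassel1976}, and our inductive step is a form of that one-stage argument. In sequential problems, \citet{mukherjee2022} obtain a square-root recursion of the same form as \eqref{eq:recursion} below, for a certainty-equivalence estimator on trees. \citet{li2023} obtain Neyman-type designs for comparing two treatments. For general simulation, \citet{henderson2026} optimize control variates and the sampling distribution jointly through convexity and alternating updates. \textit{What is new here is the short route to the sequential theorem. The allocation rule and the elementary inequality behind it are classical.}

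\section{Background}
Consider a Markov decision process with finite state and action spaces, transition probabilities $p(s'|s,a)$, rewards $r(s,a)$, and horizon $T$. A policy specifies a distribution over actions for each state and each $t\in\{0,\dots,T-1\}$. We fix a target policy $\pi$. Its value functions are given by $v_T\doteq0$ and
\[
q_t(s,a)=r(s,a)+\sum_{s'}p(s'|s,a)v_{t+1}(s'),\qquad
v_t(s)=\sum_a\pi_t(a|s)q_t(s,a).
\]
We write $\nu_t(s,a)$ for the variance of $v_{t+1}(S')$ when $S'\sim p(\cdot|s,a)$.

A baseline is any real function $b_t(s,a)$, and $\bar b_t(s)\doteq\sum_a\pi_t(a|s)b_t(s,a)$. Let $S_0,A_0,\dots,S_T$ be generated by a behavior policy $\mu$, and let $\rho_t\doteq\pi_t(A_t|S_t)/\mu_t(A_t|S_t)$. The estimator under study is defined by $G^{b,\mu}_T\doteq0$ and
\begin{equation}\label{eq:G}
G^{b,\mu}_t\doteq\bar b_t(S_t)+\rho_t\left(r(S_t,A_t)+G^{b,\mu}_{t+1}-b_t(S_t,A_t)\right).
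\end{equation}
This is $G^b(\tau^{\mu_{t:T-1}}_{t:T-1})$ in the notation of \citet{liu2025}.

Moments of $G^{b,\mu}$ are always taken under $\mu$, and $\sd\doteq\sqrt{\V}$. Conditioning on $S_t=s$ means starting the process from $s$ at time $t$. Conditioning also on $A_t=a$ means forcing the first action. The law of $G^{b,\mu}_{t+1}$ given $(s,a)$ is thus defined even when $\mu_t(a|s)=0$.

\section{Joint Variance Reduction}\label{sec:main}
We first recall the optimization problem of \citet{liu2025}. For each baseline $b$, define weights $u^b$ and a policy $\mu^b$, backward in $t$, by
\begin{align}
u^b_t(s,a)&\doteq\big(q_t(s,a)-b_t(s,a)\big)^2+\nu_t(s,a)
+\sum_{s'}p(s'|s,a)\,\V\big(G^{b,\mu^b}_{t+1}\mid S_{t+1}=s'\big),\label{eq:u}\\
\mu^b_t(a|s)&\propto\pi_t(a|s)\sqrt{u^b_t(s,a)}.\label{eq:mu}
\end{align}
Here $\mu^b_t(\cdot|s)$ is uniform if the right side of \eqref{eq:mu} vanishes for all $a$. The problem is, for each $t$ and $s$,
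\begin{equation}\label{eq:problem}
\min_b\ \min_{\mu\in\Lambda^b}\ \V\big(G^{b,\mu}_t\mid S_t=s\big),
\end{equation}
where
\[
\Lambda^b\doteq\big\{\mu\ \big|\ \forall t,s,a,\ \ \mu_t(a|s)=0\implies\pi_t(a|s)u^b_t(s,a)=0\big\}.
\]
Call a pair $(b,\mu)$ \emph{feasible} if $\mu\in\Lambda^b$. Every pair in which $\mu$ is positive wherever $\pi$ is positive is feasible. By \eqref{eq:mu}, so is every pair $(b,\mu^b)$.

The candidate solution is $b^*\doteq q$ with $\mu^*\doteq\mu^{b^*}$. Write $u^*$ and $G^*$ for its weights and its estimator, and let $\sigma_t(s)\doteq\sum_a\pi_t(a|s)\sqrt{u^*_t(s,a)}$. Then \eqref{eq:mu} gives
\begin{equation}\label{eq:balance}
\pi_t(a|s)\sqrt{u^*_t(s,a)}=\sigma_t(s)\,\mu^*_t(a|s),
\end{equation}
which also holds when $\sigma_t(s)=0$, since both sides then vanish.

We need one standard fact.

\begin{lemma}[Mixtures]\label{lem:mix}
For random variables $X$ and $A$ with finitely many values, $\sd(X)\ge\E[\sd(X\mid A)]$. Equality holds if $\E[X\mid A]$ and $\sd(X\mid A)$ are constant.
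\end{lemma}
\begin{proof}
By the law of total variance, $\V(X)-\E[\sd(X\mid A)]^2=\V(\E[X\mid A])+\V(\sd(X\mid A))$.
\end{proof}

\begin{theorem}[Double optimality; \citealp{liu2025}, Lemma~2 and Theorem~3]\label{thm:main}
For every feasible pair $(b,\mu)$, every $t<T$, and every $s$,
\begin{equation}\label{eq:claim}
\E\big[G^{b,\mu}_t\mid S_t=s\big]=v_t(s)
\qquad\text{and}\qquad
\V\big(G^{b,\mu}_t\mid S_t=s\big)\ge\V\big(G^*_t\mid S_t=s\big).
\end{equation}
Thus $(b^*,\mu^*)$ solves \eqref{eq:problem} for all $t$ and $s$ simultaneously. The minimum is $\sigma_t(s)^2$.
\end{theorem}

\begin{proof}
We prove \eqref{eq:claim} by backward induction, for all feasible pairs at once. It is trivial at time $T$. Assume it at time $t+1$, and fix a state $s$ and a feasible pair $(b,\mu)$. We condition on $S_t=s$ throughout, write $G$ for $G^{b,\mu}$, and omit $t$ and $s$ from the other functions. For example, $\rho(a)=\pi(a)/\mu(a)$ when $\mu(a)>0$.

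\emph{The next state.} Condition on $S_{t+1}$ and use the induction hypothesis. For every action $a$, total expectation gives $r(a)+\E[G_{t+1}\mid a]=q(a)$, and total variance gives
\begin{equation}\label{eq:future}
\V(G_{t+1}\mid a)=\nu(a)+\sum_{s'}p(s'|s,a)\,\V(G_{t+1}\mid S_{t+1}=s')\ \ge\ u^*(a).
\end{equation}
For $(b^*,\mu^*)$ this is an equality, by \eqref{eq:u}.

\emph{Unsampled actions.} Inequality \eqref{eq:future} also holds for the feasible pair $(b,\mu^b)$, so $u^b\ge(q-b)^2+u^*$ by \eqref{eq:u}. Since $\mu\in\Lambda^b$, both $\pi(q-b)$ and $\pi\sqrt{u^*}$ vanish wherever $\mu$ does. Hence
\begin{equation}\label{eq:is}
\E_\mu[\rho(q-b)]=\E_\pi[q-b]=v-\bar b,\qquad
\E_\mu\big[\rho\sqrt{u^*}\big]=\E_\pi\big[\sqrt{u^*}\big]=\sigma.
\end{equation}

\emph{The current action.} Given $A_t=a$ with $\mu(a)>0$, the estimator \eqref{eq:G} is $\rho(a)G_{t+1}$ plus a constant. Therefore
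\begin{equation}\label{eq:components}
\E[G_t\mid a]=\bar b+\rho(a)\big(q(a)-b(a)\big),\qquad
\sd(G_t\mid a)=\rho(a)\sd(G_{t+1}\mid a).
\end{equation}
Averaging the first formula with \eqref{eq:is} gives $\E[G_t]=v$. Averaging the second gives
\begin{align*}
\sd(G_t)&\ge\E_\mu\big[\rho\,\sd(G_{t+1}\mid A_t)\big]\explain{Lemma~\ref{lem:mix}}\\
&\ge\E_\mu\big[\rho\sqrt{u^*}\big]=\sigma.\explain{By \eqref{eq:future} and \eqref{eq:is}}
\end{align*}
For $(b^*,\mu^*)$, the two quantities in \eqref{eq:components} are $v$ and $\rho(a)\sqrt{u^*(a)}=\sigma$, by \eqref{eq:balance}. Neither depends on $a$, so Lemma~\ref{lem:mix} gives $\sd(G^*_t)=\sigma\le\sd(G_t)$.
\end{proof}

This finishes the proof of the main theorem. We note three immediate consequences.
\begin{enumerate}
\item Taking $\mu=\mu^b$ shows that $b^*$ minimizes $\V(G^{b,\mu^b}_t\mid S_t=s)$ over $b$. This is Theorem~2 of \citet{liu2025}.
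\item For a random initial state, every feasible pair has $\V(G^{b,\mu}_0)=\E[\V(G^{b,\mu}_0\mid S_0)]+\V(v_0(S_0))$. So $(b^*,\mu^*)$ also minimizes the unconditional variance.
\item With $\sigma_T\doteq0$, the optimal weights can be computed from
\begin{equation}\label{eq:recursion}
u^*_t(s,a)=\nu_t(s,a)+\sum_{s'}p(s'|s,a)\sigma_{t+1}(s')^2,\qquad
\sigma_t(s)=\sum_a\pi_t(a|s)\sqrt{u^*_t(s,a)}.
\end{equation}
\end{enumerate}

Some restriction on unsampled actions is necessary, because unbiasedness alone does not imply the bound. Take $T=2$, two actions, a uniform $\pi$, and $b=q$. Let either initial action give reward $0$ and lead with equal probability to a state with reward $1$ or a state with reward $-1$. Then $v_0=0$ and $\sigma_0=1$ at the initial state. A behavior policy that always takes the first action produces the unbiased estimate $\pm\frac12$, whose variance is $\frac14$. That policy lies outside $\Lambda^{b^*}$.

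\section{Variance Comparison}\label{sec:comparison}
This section recovers the other variance theorems of \citet{liu2025}. Neither result below is used in Section~\ref{sec:main}. The first compares behavior policies when the baseline is held fixed.

\begin{theorem}[Fixed baseline; \citealp{liu2025}, Theorem~1]\label{thm:fixed}
For every feasible pair $(b,\mu)$ and all $t,s$,
\[
\V\big(G^{b,\mu}_t\mid S_t=s\big)\ge\V\big(G^{b,\mu^b}_t\mid S_t=s\big).
\]
\end{theorem}
Appendix~\ref{app:fixed} gives the proof, which condenses theirs.

The second result compares an arbitrary feasible pair with the optimum. It is the recursion of \citet{jiang2016}, extended to $\Lambda^b$, with the minimum variance subtracted.

\begin{theorem}[Excess variance]\label{thm:gap}
For a feasible pair $(b,\mu)$, let $\Delta_t(s)\doteq\V(G^{b,\mu}_t\mid S_t=s)-\V(G^*_t\mid S_t=s)$. For all $t<T$ and $s$, conditionally on $S_t=s$,
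\[
\Delta_t(s)=
\underbrace{\V_\mu\big(\rho_t\,(q_t-b_t)(s,A_t)\big)}_{\text{(i)}}
+\underbrace{\V_\mu\Big(\rho_t\sqrt{u^*_t(s,A_t)}\Big)}_{\text{(ii)}}
+\underbrace{\E_\mu\big[\rho_t^2\,\Delta_{t+1}(S_{t+1})\big]}_{\text{(iii)}}.
\]
All three terms are nonnegative.
\end{theorem}
Appendix~\ref{app:gap} gives the proof. Term (i) is the cost of the current baseline, term (ii) is the cost of the current action distribution, and term (iii) carries back the costs of later steps. Three choices of the pair give the comparisons of \citet{liu2025}.
\begin{enumerate}
\item The pair $(0,\pi)$ is on-policy Monte Carlo. Here $\rho_t=1$, and the identity is their Theorem~4.
\item The pair $(0,\mu^0)$ is the estimator of \citet{liu2024}. Dropping (ii) gives their Theorem~5, so (ii) is the exact slack in that inequality. We read the subtracted variance in their remainder $\delta^{\text{ODI, ours}}$ as that of $G^{b^*}$, as in their other two comparisons. It is printed as that of $G^{\text{PDIS}}$.
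\item The pair $(q,\pi)$ is the on-policy doubly robust estimator. Here (i) vanishes, and the identity is their Theorem~6.
\end{enumerate}

\section{Conclusion}
We proved the double optimality theorem of \citet{liu2025} by applying one inequality for mixtures at each time step. The resulting lower bound involves neither the baseline nor the behavior policy. Its two equality conditions, equal means and equal standard deviations across actions, account for the two parts of the optimal pair.

Like the original theorem, the result concerns estimators of the form \eqref{eq:G} and the exact functions $q$ and $u^*$. When these functions are learned and the resulting pair is feasible, Theorem~\ref{thm:gap} expresses the loss in variance. Bounding that loss in terms of the amount of offline data is a separate question.

\appendix
\section{Proofs}
Both proofs condition on $S_t=s$ and use the abbreviations from the proof of Theorem~\ref{thm:main}. Equations \eqref{eq:future}--\eqref{eq:components} are now available for every feasible pair and every $t<T$.

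\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
\begin{proof}
The claim is trivial at time $T$. Assume it at time $t+1$. Then \eqref{eq:u} and the equality in \eqref{eq:future} give $(q(a)-b(a))^2+\V(G_{t+1}\mid a)\ge u^b(a)$, with equality when $\mu=\mu^b$. Hence
\begin{align*}
\V(G_t)+(v-\bar b)^2&=\E\big[(G_t-\bar b)^2\big]\explain{Unbiasedness}\\
&=\E_\mu\Big[\rho^2\big((q-b)^2+\V(G_{t+1}\mid A_t)\big)\Big]\explain{By \eqref{eq:components}}\\
&\ge\E_\mu\big[\rho^2u^b\big]\explain{Induction hypothesis}\\
&\ge\E_\mu\big[\rho\sqrt{u^b}\big]^2\explain{Jensen's inequality}\\
&=\E_\pi\big[\sqrt{u^b}\big]^2.\explain{$\mu\in\Lambda^b$}
\end{align*}
Neither $(v-\bar b)^2$ nor the last line depends on $\mu$. When $\mu=\mu^b$, the variable $\rho\sqrt{u^b}$ is constant by \eqref{eq:mu}, so both inequalities are equalities.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
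\begin{proof}
By \eqref{eq:u} and the equality in \eqref{eq:future},
\[
\V(G_{t+1}\mid a)=u^*(a)+\sum_{s'}p(s'|s,a)\Delta_{t+1}(s').
\]
The law of total variance over $A_t$, together with \eqref{eq:components}, therefore gives
\[
\V(G_t)=\V_\mu\big(\rho(q-b)\big)+\E_\mu\big[\rho^2u^*\big]+\E_\mu\big[\rho^2\Delta_{t+1}(S_{t+1})\big].
\]
By Theorem~\ref{thm:main} and \eqref{eq:is}, $\V(G^*_t)=\sigma^2=\E_\mu[\rho\sqrt{u^*}]^2$. Subtracting it turns the middle term into (ii). Terms (i) and (ii) are variances, and (iii) is nonnegative by Theorem~\ref{thm:main}.
\end{proof}

\end{document}
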